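\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\FPNP}{\ensuremath{\mathrm{FP}^{\mathrm{NP}}}}

\title{Extended Justified Representation in Participatory Budgeting:\\
The Limits of Efficient Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study participatory budgeting with approval ballots, where a voter's
satisfaction is the money spent on items she approves. Budgets satisfying
extended justified representation (EJR) always exist, and Brill et al.\ asked
whether one can be found in pseudo-polynomial time. We show that finding one is
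$\mathrm{FP}^{\mathrm{NP}}$-complete even when all numbers are written in unary.
We then show that ``EJR up to any item'', which the Method of Equal Shares
achieves in polynomial time, has no room to spare: with integer costs,
reducing the shortfall it tolerates by a single unit of currency is strongly
NP-hard. Among satisfaction functions that are non-decreasing in an item's cost
and non-increasing per unit of cost, we prove that counting items is the only
one for which EJR is tractable, unless $\mathrm{P}=\mathrm{NP}$. For all others
it is strongly NP-hard with two nearly equal costs. Finally, we confirm the
conjecture of Aziz, Lee and Talmon that computing an exhaustive BPJR-W budget is
NP-hard.
\end{abstract}

\section{Introduction}

\begin{quote}
``Our version of EJR for general additive utilities contains an `up to one'
approximation element, which may not be necessary''---Peters, Pierczy\'nski and
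Skowron~\cite[version of September 2020]{PPS}.
\end{quote}

\begin{quote}
``Hence, it is open whether a pseudopolynomial-time algorithm exists''---Brill
et al.~\cite{BFLMP}.
\end{quote}

In participatory budgeting (PB), residents vote on which projects their city
should fund. Aziz, Lee and Talmon~\cite{ALT} brought proportionality axioms from
committee voting to this setting. They looked for an axiom that gives cohesive
groups their due, can always be satisfied, and can be satisfied efficiently.
Their main candidate, BPJR, meets the first two requirements but is NP-hard to
satisfy, so they turned to a relaxation.

The same happened later with the stronger axiom of \emph{extended justified
representation} (EJR). It requires that if a group agrees on a set of items and
can pay for them with its share of the money, then some member is as satisfied
as she would be with those items. EJR budgets always exist, but are NP-hard to
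find~\cite{PPS,BFLMP}. The standard substitute is \emph{EJR up to any item}
(EJR-x), which the Method of Equal Shares (MES) achieves in polynomial
time~\cite{BFLMP}.

In the model of~\cite{ALT}, where satisfaction is measured in money, the
evidence that such a retreat is necessary has been weak. The known reductions
use one voter and encode Partition or Subset Sum in exponentially large costs.
They leave open that exact EJR is easy whenever the costs are moderate multiples
of some unit, as Knapsack is. They also leave open that efficient rules can come
much closer to EJR than MES does. We rule out the first possibility, and we rule
out the second for guarantees of the ``up to any item'' form.

\paragraph{Contributions}
Our results are the following; see also Table~\ref{table:summary}.
\begin{enumerate}
\item Computing an EJR budget is \FPNP-complete, even with unary costs
(Theorem~\ref{thm:exact}). So there is no pseudo-polynomial algorithm unless
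$\mathrm{P}=\mathrm{NP}$, which answers the question of Brill et
al.~\cite{BFLMP} for cost-based satisfaction.

\item With integer costs, EJR-x lets a group fall short by $x-1$ when its
cheapest missing item costs $x$. Any fixed allowance that is below $x-1$ for all
large $x$ is strongly NP-hard to guarantee (Theorem~\ref{thm:allowance}). In
this sense the guarantee of MES is optimal to the last unit of currency.
Moreover, no always satisfiable, efficiently verifiable axiom implies such a
guarantee unless $\mathrm{NP}=\mathrm{coNP}$.

\item Suppose an item of cost $x$ gives satisfaction $f(x)>0$, where $f(x)$ is
non-decreasing and $f(x)/x$ is non-increasing on the positive rationals. EJR is
known to be tractable if $f$ is constant. For every other such $f$ it is
strongly NP-hard, even on instances with two distinct costs that are within a
factor $1+\varepsilon$ of each other (Theorem~\ref{thm:dichotomy}).

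\item Computing an exhaustive BPJR-W budget is NP-hard
(Proposition~\ref{prop:W}). This was conjectured in~\cite{ALT} and is the one
open entry in their table of results.
\end{enumerate}
In the three theorems the costs are polynomially bounded, but they grow with the
instance. We do not settle the case of a fixed finite set of costs.

\subsection{Related Work}

EJR was introduced for committee voting by Aziz et al.~\cite{ABC}. In that
setting it can be satisfied in polynomial time~\cite{AEH,PS}, and so can the
more demanding core~\cite{BGP}. Peters et al.~\cite{PPS} extended EJR and MES to
PB. Brill et al.~\cite{BFLMP} introduced EJR-x and the class of satisfaction
functions in our third result. Efficiently verifiable strengthenings of the
``up to one item'' axioms are given in~\cite{BP,NT,Sko}. For a survey,
see~\cite{RSM}.

Two recent papers are closest to ours. Baharav, de Raaij and
Totschnig~\cite{BRT} prove strong NP-hardness of the stronger axiom of full
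justified representation, also for cost-based satisfaction with costs at most
$5$. They also show that EJR is tractable with unary costs and logarithmically
many voters. Boehmer et al.~\cite{BDKU} prove that EJR is strongly NP-hard for
general additive utilities, using items of equal cost and two different values.
Neither hardness result applies to EJR when an item's value is determined by its
cost.

Our reductions have the same outline as that of Baharav et al.: a default
outcome gives each voter a cheap but valuable private item, and only a hidden
solution can overturn it. When value equals cost, such items do not exist. Our
main device, which we call a \emph{toll}, simulates them with the help of
additional voters.

\section{Preliminaries}

An instance consists of a set $C$ of items with costs $w(c)$, a set $V$ of $n$
voters with approval ballots $A_i\subseteq C$, and a rational \emph{budget
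limit} $L>0$. Costs are positive integers, except in
Section~\ref{sec:dichotomy}, where they may be positive rationals. We write
$w(T)=\sum_{c\in T}w(c)$. As in~\cite{ALT}, a set $W\subseteq C$ is called a
\emph{budget}. It is \emph{feasible} if $w(W)\le L$, and \emph{exhaustive} if
$w(W)+w(c)>L$ for all $c\notin W$. The satisfaction of voter $i$ is
$u_i(W)=w(A_i\cap W)$.

The \emph{share} of a group $S\subseteq V$ is $|S|L/n$. A nonempty group $S$ is
\emph{$T$-cohesive} if $T\subseteq\bigcap_{i\in S}A_i$ and $w(T)$ is at most the
share of $S$. Given $W$, the \emph{shortfall} of such a pair $(S,T)$ is
\[
 w(T)-\max_{i\in S}u_i(W).
\]

\begin{definition}[EJR and EJR-x~\cite{PPS,BFLMP}]
A budget $W$ satisfies \emph{EJR} if, whenever $S$ is $T$-cohesive, the
shortfall of $(S,T)$ is at most $0$. It satisfies \emph{EJR-x} if, whenever $S$
is $T$-cohesive, the shortfall is less than $w(c)$ for every $c\in T\setminus W$.
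\end{definition}

To \emph{compute} a budget with some property always means to compute a feasible
one. We call this task \emph{NP-hard} if a polynomial-time algorithm for it
implies $\mathrm{P}=\mathrm{NP}$, and \emph{strongly NP-hard} if this is so even
when all numerators and denominators are written in unary.

The class \FPNP\ consists of the functions computable in polynomial time with an
NP oracle. We call the task \emph{\FPNP-complete} if two conditions hold. First,
some function in \FPNP\ solves it. Second, every function in \FPNP\ can be
evaluated in polynomial time by building one instance and inspecting an
arbitrary feasible budget with the property.

\section{The Complexity of Proportionality Axioms for PB}

We begin with exact EJR. We then consider the axioms between EJR and EJR-x, other
measures of satisfaction, and the W-variants of~\cite{ALT}.

\begin{table}[t]
\centering
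\small
\begin{tabular}{ll}
\toprule
Axiom & Complexity of computing a budget\\
\midrule
EJR & \FPNP-complete, even in unary (Thm.~\ref{thm:exact})\\
$g$-EJR, with $g(x)<x-1$ for all large $x$ & strongly NP-hard (Thm.~\ref{thm:allowance})\\
EJR-x, that is, $g(x)=x-1$ & P~\cite{BFLMP}\\
\midrule
EJR for a non-constant DNS function & strongly NP-hard with two costs (Thm.~\ref{thm:dichotomy})\\
EJR for a constant function & P~\cite{PPS}\\
\midrule
BPJR-W and exhaustiveness & NP-hard with one voter (Prop.~\ref{prop:W})\\
\bottomrule
\end{tabular}
\caption{Known and new results. In every row, a feasible budget satisfying the
axiom always exists.}
\label{table:summary}
\end{table}

\subsection{EJR}

The following example shows the idea behind the three theorems.

\begin{example}
Let every voter have share $1$. Suppose that $99$ voters approve exactly two
items: $q$, of cost $99$, and $p$, of cost $100$. One further voter $v$ approves
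$p$, and perhaps some items other than $q$. EJR forces us to buy $q$ or $p$. It
forces us to buy $p$ unless $v$ gets satisfaction $100$ elsewhere. To the rest
of the instance, it looks as if $v$ had a private item of cost $1$ and value
$100$.
\end{example}

In general, take a set $D$ of \emph{main items}, a set $N$ of \emph{main voters}
with ballots over $D$, and an integer $z_v\ge2$ for each $v\in N$. The
\emph{toll} of $v$ consists of an item $q_v$ of cost $z_v-1$, an item $p_v$ of
cost $z_v$, and $z_v-1$ new voters, called \emph{keepers}, who approve exactly
$q_v$ and $p_v$. Voter $v$ also approves $p_v$. We set $L=n=\sum_{v\in N}z_v$,
so every voter has share $1$.

\begin{lemma}\label{lem:toll}
Let $W$ be a feasible EJR budget of this instance, let $X=W\cap D$, and let
$R=\{v\in N: p_v\notin W\}$. Then $w(X)\le|R|$. Moreover,
$u_v(W)=u_v(X)\ge z_v$ for $v\in R$, and $u_v(W)=u_v(X)+z_v$ for
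$v\in N\setminus R$.
\end{lemma}

\begin{proof}
The two expressions for $u_v(W)$ are immediate. Let $v\in R$. Her keepers are
$\{q_v\}$-cohesive, so $q_v\in W$. Together with $v$ they are
$\{p_v\}$-cohesive, and their own satisfaction is only $z_v-1$. Hence
$u_v(W)\ge z_v$. Finally, $W$ spends $z_v-1$ on the toll of each $v\in R$ and at
least $z_v$ on every other toll. So $L\ge w(W)\ge w(X)+L-|R|$.
\end{proof}

\begin{theorem}\label{thm:exact}
Computing an EJR budget is \FPNP-complete. Hardness holds even if $L=n$ and the
costs are integers written in unary.
\end{theorem}

\begin{proof}
For the upper bound we use the Greedy Cohesive Rule of Peters et al.~\cite{PPS}.
Among the remaining voters, find a $T$-cohesive group $S$ with $w(T)>0$ as large
as possible, where shares refer to the original instance. Add $T$ to the budget,
remove $S$, and repeat while such a group exists. With an NP oracle each round
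takes polynomial time. The removed groups are disjoint, so the budget is
feasible. If $S'$ is $T'$-cohesive with $T'\neq\emptyset$, then some member of
$S'$ is removed, and the first one to be removed gets satisfaction at least
$w(T')$.

For the lower bound we use a theorem of Krentel~\cite{Kre}. Every function in
\FPNP\ reduces, with one query and polynomial-time pre- and post-processing, to
the following problem: given a Boolean formula $\varphi(x_1,\dots,x_\nu)$,
output its lexicographically largest satisfying assignment, or $0$ if there is
none. We may assume that $\varphi$ is in conjunctive normal form with nonempty
clauses, by placing the usual auxiliary variables last.

Following Karp~\cite{Kar}, define a graph $G=(U,E)$ whose vertices are labelled
by literals. For each variable there is a class of two vertices, which we call
$x_r$ and $\neg x_r$. For each clause there is a class with one vertex for each
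of its literals. Two vertices are adjacent if they lie in different classes and
their labels are not complementary. Let $k$ be the number of classes. A
$k$-clique contains one vertex of each class, and its vertices in the variable
classes form a satisfying assignment. Every satisfying assignment arises in this
way.

\medskip\noindent\emph{Construction.}
All main items cost $\gamma=2|E|+5k^2$. They are divided into \emph{stages}.
Stage $\sigma$ has a set of items $D_\sigma$, a set of voters $N_\sigma$, and a
\emph{size} $K_\sigma\ge1$.

For $t=1,\dots,\nu$ there is a \emph{query stage} $t$. Its items are the
vertices of a new copy of $G$, padded with $2(\nu-t)$ isolated vertices. Its
size is $K_t=|D_t|-k$. Each of its voters has a \emph{pattern}, a subset of
$D_t$, and approves all items of $D_t$ \emph{outside} her pattern. The voters
are:
\begin{itemize}
\item two voters with pattern $e$, for each edge $e\in E$;
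\item one voter with pattern $\{x_t\}$;
\item for each $r<t$, a voter $s^0_{rt}$ with pattern $\{\neg x_r\}$ and a voter
$s^1_{rt}$ with pattern $\{x_r\}$;
\item $\gamma K_t-k(k-1)-t$ voters with the empty pattern.
\end{itemize}
For each pair $r<t$ there is also an \emph{inverter stage} $I_{rt}$ of size
$K_r-1$. It has $K_r-1$ items and $\gamma(K_r-1)$ voters, who approve all of
these items. Note that $K_r>K_{I_{rt}}>K_t$.

The stages have disjoint voter sets, except for three \emph{links} for each pair
$r<t$:
\begin{itemize}
\item $s^0_{rt}$ is also one of the empty-pattern voters of stage $r$;
\item one empty-pattern voter $y_{rt}$ of stage $r$ is also one of the voters of
$I_{rt}$;
\item $s^1_{rt}$ is also one of the voters of $I_{rt}$.
\end{itemize}
The choice of $\gamma$ leaves enough voters for all links to be distinct. Their
number is $H=3\binom{\nu}{2}<2k^2$. Each link lies in exactly two stages. We
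call the one of larger size her \emph{first} stage and the other her
\emph{last} stage. She approves all items of her first stage. For any other main
voter, the last stage is her only stage. Nobody approves items of a stage to
which she does not belong.

Finally, every main voter $v$ gets a toll with $z_v=\gamma K_\sigma-1$, where
$\sigma$ is her last stage. The instance has polynomial size in unary.

We first record a property of the query stages.
\begin{quote}
$(\ast)$ Let $Y\subseteq D_t$ with $|Y|=k$. At most $\gamma K_t$ voters approve
all of $D_t\setminus Y$, with equality if and only if $Y$ is a clique containing
$x_t$.
\end{quote}
Indeed, these are the voters of stage $t$ whose pattern lies in $Y$. Let $j$ be
the number of indices $r<t$ for which $Y$ contains both $x_r$ and $\neg x_r$.
These pairs are not edges. So we count at most $k(k-1)-2j$ voters with an edge
pattern and at most $t+j$ voters with a singleton pattern. The total is at most
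$\gamma K_t-j$. It equals $\gamma K_t$ only if $j=0$, $Y$ is a clique and
$x_t\in Y$. The converse holds because a $k$-clique meets each class once.

Now let $W$ be a feasible EJR budget, take $X$ and $R$ from
Lemma~\ref{lem:toll}, and let $X_\sigma=X\cap D_\sigma$. By the lemma, a voter
in $R$ with last stage $\sigma$ approves at least $K_\sigma$ items of $X$.

\medskip\noindent\emph{Step 1: $|X_\sigma|\in\{0,K_\sigma\}$ for every stage.}
Let $d_\sigma$ be $\gamma|X_\sigma|$ minus the number of voters in
$N_\sigma\cap R$ who are not links. Since $w(X)\le|R|$, we have
$\sum_\sigma d_\sigma\le H$. There are three cases.
\begin{itemize}
\item If $|X_\sigma|<K_\sigma$, then $N_\sigma\cap R$ contains only links. So
$d_\sigma=\gamma|X_\sigma|$, which is $0$ if $X_\sigma=\emptyset$ and exceeds
$H$ otherwise.
\item If $|X_\sigma|=K_\sigma$, then the voters we subtract approve all of
$X_\sigma$. So $d_\sigma\ge0$, by $(\ast)$ for a query stage and by
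$|N_\sigma|=\gamma K_\sigma$ for an inverter.
\item If $|X_\sigma|>K_\sigma$, then $|N_\sigma|\le\gamma K_\sigma+2|E|+\nu$
gives $d_\sigma\ge 5k^2-\nu>H$.
\end{itemize}
All $d_\sigma$ are thus non-negative, so none exceeds $H$. This proves the
claim. Call $\sigma$ \emph{active} if $|X_\sigma|=K_\sigma$, and in that case
let $F_\sigma$ be the set of voters who approve all of $X_\sigma$.

\medskip\noindent\emph{Step 2: the sets $F_\sigma$ partition $R$.}
Let $v\in R$. If $v$ is a link whose first stage is active, she lies in the set
$F_\sigma$ of that stage. Otherwise, all items of $X$ that she approves belong
to her last stage $\sigma$. Then $\sigma$ is active and $v\in F_\sigma$. With
$\sigma$ ranging over the active stages, we obtain
\[
 \sum_\sigma\gamma K_\sigma=w(X)\le|R|\le\Bigl|\bigcup_\sigma F_\sigma\Bigr|
 \le\sum_\sigma|F_\sigma|\le\sum_\sigma\gamma K_\sigma .
\]
So equality holds throughout, which proves the claim. It also follows, by
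$(\ast)$, that $Y_t=D_t\setminus X_t$ is a $k$-clique containing $x_t$ whenever
query stage $t$ is active. Put $b_t=1$ if stage $t$ is active, and $b_t=0$
otherwise.

\medskip\noindent\emph{Step 3: if $b_t=1$, then the assignment given by $Y_t$
begins with $(b_1,\dots,b_{t-1},1)$.}
Fix $r<t$ and write $I=I_{rt}$.
\begin{itemize}
\item Suppose $r$ is active. Then $s^0_{rt}\in F_r$, so $s^0_{rt}\notin F_t$.
Hence $\neg x_r\notin Y_t$.
\item Suppose $r$ is inactive and $I$ is active. Then $s^1_{rt}\in F_I$, so
$s^1_{rt}\notin F_t$. Hence $x_r\notin Y_t$.
\item Suppose both are inactive. The group $N_I$ is $D_I$-cohesive, so some
member has satisfaction at least $\gamma K_I$. Members other than $s^1_{rt}$
approve nothing in $X$ and have last stage $I$, so they have satisfaction at
most $\gamma K_I-1$. Thus $s^1_{rt}$ has satisfaction at least
$\gamma K_I>\gamma K_t$. If $x_r$ were in $Y_t$, she would lie in
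$F_t\subseteq R$ and have satisfaction exactly $\gamma K_t$. Hence
$x_r\notin Y_t$.
\end{itemize}
In each case $Y_t$ gives $x_r$ the value $b_r$.

\medskip\noindent\emph{Step 4: if $b_t=0$, then no satisfying assignment begins
with $(b_1,\dots,b_{t-1},1)$.}
Suppose one does, and let $Y\subseteq D_t$ be a corresponding clique. By
$(\ast)$, the group $S$ of voters who approve all of $T=D_t\setminus Y$ is
$T$-cohesive, and $w(T)=\gamma K_t$. We show that every $v\in S$ has
$u_v(W)<\gamma K_t$, contradicting EJR.

First let $t$ be the last stage of $v$. If $v$ is a link, then
$v=s^{b_r}_{rt}$ for some $r<t$, and her first stage is inactive. For $b_r=0$
this is the definition of $b_r$. For $b_r=1$ it holds because $y_{rt}\in F_r$,
so $I_{rt}$ is inactive by Step~2. Whether or not $v$ is a link, we get
$u_v(X)=0$, and so $u_v(W)\le z_v<\gamma K_t$.

Otherwise $v$ is $y_{tt'}$ or $s^0_{tt'}$ for some $t'>t$, and her last stage
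$\sigma$ has $K_\sigma<K_t$. If $\sigma$ is inactive, then
$u_v(W)\le z_v<\gamma K_\sigma$. If $\sigma$ is active, then $v\in F_\sigma$.
This is clear for $y_{tt'}$, and for $s^0_{tt'}$ it follows from Step~3, because
$b_t=0$. So $v\in R$ and $u_v(W)=\gamma K_\sigma<\gamma K_t$.

\medskip
By Steps~3 and~4, $b_t=1$ exactly when some satisfying assignment begins with
$(b_1,\dots,b_{t-1},1)$. Hence $(b_1,\dots,b_\nu)$ is the lexicographically
largest satisfying assignment if there is one, and is zero otherwise.
\end{proof}

\subsection{Between EJR and EJR-x}

Since EJR is hard and EJR-x is easy, we ask where between them the complexity
changes.

\begin{definition}[$g$-EJR]
An \emph{allowance} is a function $g$ from the positive integers to the
non-negative reals. A budget $W$ satisfies \emph{$g$-EJR} if, whenever $S$ is
$T$-cohesive, the shortfall of $(S,T)$ is at most $g(w(c))$ for every
$c\in T\setminus W$.
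\end{definition}

The allowance $g=0$ gives EJR, so $g$-EJR can always be satisfied. As costs are
integers, $g(x)=x-1$ gives EJR-x, which MES achieves in polynomial
time~\cite[Theorem~3.5]{BFLMP}. The next theorem covers $g(x)=\alpha x$ for
every $\alpha\in[0,1)$, which forgives only a fraction of an item. It also
covers $g(x)=\max\{x-2,0\}$, which improves on EJR-x by one unit.

\begin{theorem}\label{thm:allowance}
Fix an allowance $g$ such that $g(x)<x-1$ for all sufficiently large $x$. Then
computing a $g$-EJR budget is strongly NP-hard, even if $L=n$.
\end{theorem}

The toll of Lemma~\ref{lem:toll} fails here, because a claim to a single
expensive item is now almost entirely forgiven. We repair it by adding an item
of cost $1$, a \emph{penny}, to the claim. The claim is nearly exact as long as
the penny is missing. Each toll is repeated so many times that buying all its
pennies saves nothing.

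\begin{proof}
We reduce from Clique. Let $G=(U,E)$ be a graph and let $2\le k\le|U|$. Put
\[
 \delta=4k+3,\qquad r=\delta|E|+4|U|,\qquad K=r\binom k2,\qquad M=K+4k .
\]
Let $x_0$ be an integer with $x_0>g(1)$ and $g(x)<x-1$ for all $x\ge x_0$. Put
$\beta=\max\{M+2,x_0\}$ and $h=\beta(K-3)+1$. Since $K\ge8$, we have $h>\beta$.

\medskip\noindent\emph{Construction.}
For each edge there are $r$ \emph{edge items} of cost $\beta$. There are $M$
\emph{blocks}, each consisting of $\beta$ voters with the same ballot. Each
vertex has four blocks, which approve all edge items except those of the edges
incident to the vertex. The other $M-4|U|$ blocks approve all edge items.

Each block $B$ has $\beta$ tolls. Each toll has $h$ keepers and three items of
its own:
\begin{itemize}
\item $q$, of cost $h$, approved by its keepers;
\item $p$, of cost $h+\beta-1=\beta(K-2)$, approved by its keepers and by $B$;
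\item a penny, of cost $1$, approved by its keepers and by $B$.
\end{itemize}
There are no other approvals, and $L=n=M\beta+M\beta h$. All numbers are
polynomially bounded.

Let $W$ be a feasible $g$-EJR budget and let $X$ be its set of edge items. We
prove that
\begin{equation}\label{eq:iff}
 X\neq\emptyset\quad\Longleftrightarrow\quad G\text{ has a $k$-clique}.
\end{equation}

\medskip\noindent\emph{Step 1: $W$ contains $q$ or $p$ from every toll.}
Otherwise the keepers of that toll have satisfaction at most $1$. They are
$\{q\}$-cohesive, and their shortfall is at least $h-1>g(h)$.

So $W$ spends at least $h$ on each toll. Let $e_B\ge0$ be the amount by which
its total spending on the tolls of $B$ exceeds $\beta h$. Each item $p$ in $W$
contributes at least $\beta-1$ to this excess. Feasibility gives
\begin{equation}\label{eq:account}
 \beta|X|+\sum_B e_B\le\beta M .
\end{equation}
Let $R$ be the set of blocks with $e_B<\beta-1$. By~\eqref{eq:account},
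\[
 \beta|X|\le\beta M-(\beta-1)(M-|R|)\le\beta|R|+M<\beta(|R|+1).
\]
Hence $|X|\le|R|$.

\medskip\noindent\emph{Step 2: each block $B\in R$ approves at least $K-3$ items
of $X$.}
From the tolls of $B$, the budget contains no item $p$ and fewer than $\beta$
pennies. So from one of these tolls it contains only $q$. The keepers of this
toll and $B$ together have share $h+\beta$, so they are cohesive for the set
consisting of $p$ and the penny. The penny is missing, so their shortfall is at
most $g(1)<\beta$. Hence some member has satisfaction greater than $h$. The
keepers have exactly $h$, so this member lies in $B$. Less than $\beta$ of her
satisfaction comes from pennies. Thus more than $\beta(K-4)$ comes from edge
items.

\medskip\noindent\emph{Step 3: if $X\ne\emptyset$, then $G$ has a $k$-clique.}
Here $R\neq\emptyset$, so $K-3\le|X|\le|R|\le M$. Since $M-(K-3)=\delta$, at
most $\delta$ blocks lie outside $R$, and each block in $R$ fails to approve at
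most $\delta$ items of $X$. Let $Y$ be the set of vertices whose four blocks all
lie outside $R$. Then $|Y|\le\lfloor\delta/4\rfloor=k$. An edge not contained in
$Y$ has an endpoint with a block in $R$, so at most $\delta$ of its items are in
$X$. If $Y$ spanned fewer than $\binom k2$ edges, we would get
\[
 |X|\le K-r+\delta|E|=K-4|U|<K-3 .
\]
So $Y$ is a $k$-clique.

\medskip\noindent\emph{Step 4: if $X=\emptyset$, then $G$ has no $k$-clique.}
By Step~2 we have $R=\emptyset$. Then~\eqref{eq:account} gives, for every block,
\[
 e_B\le\beta M-(\beta-1)(M-1)=M+\beta-1<2(\beta-1).
\]
So $W$ contains at most one item $p$ per block. Every voter in a block therefore
has satisfaction at most $\beta(K-2)+\beta=\beta(K-1)$. Suppose $G$ had a
$k$-clique, and let $T$ consist of the $K$ items of its edges. All blocks except
the $4k$ blocks of its vertices approve all of $T$. These $K$ blocks have share
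$\beta K=w(T)$. Their shortfall is at least $\beta>g(\beta)$, a contradiction.
\end{proof}

\begin{remark}
Only Step~1 uses more than EJR-x, and it only needs that the keepers cannot be
left with satisfaction at most $1$. So, for any constant $\rho\ge1$, it is also
strongly NP-hard to compute an EJR-x budget in which every $T$-cohesive group
has a member with satisfaction at least $w(T)/\rho$. It suffices to take
$\beta>\rho$.
\end{remark}

The hardness survives a small amount of overspending.

\begin{corollary}
Fix $g$ as in Theorem~\ref{thm:allowance} and $\varepsilon\in(0,1)$. Computing a
$g$-EJR budget remains strongly NP-hard if the budget may cost up to
$L+L^{1-\varepsilon}$, with shares still defined by $L$.
\end{corollary}

\begin{proof}
Let $L_0$ be the limit of the instance above. Take
$J=L_0^{\lceil1/\varepsilon\rceil}$ disjoint copies and set $L=JL_0$. Every
voter still has share $1$, and $L^{1-\varepsilon}<J$. As costs are integers, at
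most $L_0$ is spent on some copy. Apply~\eqref{eq:iff} to that copy.
\end{proof}

Proportionality is often established through a stronger property that is easy to
check, such as EJR+~\cite{BP}, a system of payments, or local optimality. No
such property can reach below the allowance of EJR-x in the sense of
Theorem~\ref{thm:allowance}, however long we are willing to search for the
budget.

\begin{corollary}
Fix $g$ as in Theorem~\ref{thm:allowance}; for example, $g=0$. Let $\Pi$ be a
property of pairs (instance, budget) that belongs to NP and implies $g$-EJR. If
every instance has a feasible budget with property $\Pi$, then
$\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}

\begin{proof}
By~\eqref{eq:iff}, $G$ has no $k$-clique if and only if some feasible budget has
property $\Pi$ and contains no edge item. The latter condition is in NP.
\end{proof}

\subsection{EJR for Other Satisfaction Functions}\label{sec:dichotomy}

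The instances above mix cheap items with very expensive ones, and they measure
satisfaction in money. Neither feature is needed for the hardness of exact EJR.

\begin{definition}[EJR for $f$, DNS functions; after~\cite{BFLMP}]
Let $f\colon\mathbb{Q}_{>0}\to\mathbb{R}_{>0}$, and write
$f(T)=\sum_{c\in T}f(w(c))$. A budget $W$ satisfies \emph{EJR for $f$} if every
$T$-cohesive group has a member $i$ with $f(A_i\cap W)\ge f(T)$. We call $f$ a
\emph{DNS function} (weakly decreasing normalized satisfaction) if $f(x)$ is
non-decreasing and $f(x)/x$ is non-increasing.
\end{definition}

Examples are $f(x)=1$, which counts items, as well as $\log(1+x)$, $\sqrt{x}$
and $x$.

\begin{theorem}\label{thm:dichotomy}
Fix a DNS function $f$. If $f$ is constant, a budget satisfying EJR for $f$ can
be computed in polynomial time. Otherwise, for every $\varepsilon>0$, the task
is strongly NP-hard on instances with two distinct costs whose ratio is at most
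$1+\varepsilon$.
\end{theorem}

The first statement is due to Peters et al.~\cite{PPS}, who show that MES
satisfies EJR for $0/1$ utilities and arbitrary costs. For the second we need a
toll made of items of almost equal cost. It rests on the identity
$a\cdot a=(a-1)(a+1)+1$.

\begin{lemma}\label{lem:two}
Given an integer $a\ge2$ and a graph $G=(U,E)$ with $|U|\ge4a$, one can build in
polynomial time an instance with the following properties. Every item is
\emph{cheap}, of cost $a$, or \emph{expensive}, of cost $a+1$. The items include
$U$, and the numerator and denominator of $L$ are polynomially bounded. Suppose
that a cheap item gives satisfaction $1$ and an expensive item gives
satisfaction $\rho$, where $1<\rho<a/(a-1)$. If $G$ has an $a$-clique, then
$W\cap U$ is an $a$-clique for every feasible budget $W$ that satisfies EJR for
these values.
\end{lemma}

\begin{proof}
Let $d=|U|$. The vertices are expensive items. We create one \emph{graph voter}
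with pattern $e$ for each edge $e$, and $d-\deg(x)$ graph voters with pattern
$\{x\}$ for each vertex $x$. A graph voter approves the vertices outside her
pattern. Each vertex lies in the patterns of exactly $d$ voters. So a set $X$ of
$a$ vertices spanning $e(X)$ edges meets the patterns of $ad-e(X)$ voters. This
number is at least
\[
 s=ad-\binom a2,
\]
with equality exactly when $X$ is a clique. There are $d^2-|E|>d^2/2\ge2s$ graph
voters. Write their number as $s+m$, so that $m\ge s+1$.

We add $a^2+a-1$ blocks of $m$ voters, who approve all vertices. The limit will
be $L=n/m$, so that $m$ voters have share $1$.

A toll for a set $Z$ of voters and an integer $\theta\le\min\{|Z|,m\}$ consists
of:
\begin{itemize}
\item $a^2m-\theta$ keepers;
\item a set $P$ of $a$ cheap items, approved by the keepers and by $Z$;
\item a set $Q$ of $a-1$ expensive items, approved by the keepers.
\end{itemize}
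Each block gets a toll with $\theta=m$. The set of all graph voters gets one
toll with $\theta=s+1$. There are $a(a+1)$ tolls, and
$n=a(a+1)\cdot a^2m+m-1$. As costs are integers, a feasible budget $W$ satisfies
\begin{equation}\label{eq:two}
 w(W)\le a(a+1)\cdot a^2 .
\end{equation}

Let $W$ also satisfy EJR, and put $X=W\cap U$. The keepers of a toll have share
at least $a^2-1=w(Q)$, so their satisfaction is at least $(a-1)\rho$. If $W$
contains at least $a$ items of the toll, it spends at least $a^2$ on it.
Otherwise, since $\rho>1$, it contains exactly $Q$ and spends $a^2-1$. In this
case we call the toll \emph{waived}.

The keepers of a waived toll have satisfaction $(a-1)\rho<a$. Together with any
$\theta$ voters of $Z$ they are $P$-cohesive, so one of those $\theta$ voters
has satisfaction at least $a$. Her satisfaction comes from $X$ alone, so she
approves at least $a$ items of $X$. Thus, for a waived toll,
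\begin{equation}\label{eq:waived}
 \text{fewer than $\theta$ voters of $Z$ approve fewer than $a$ items of $X$.}
\end{equation}
Let $t$ be the number of waived tolls. By~\eqref{eq:two},
$(a+1)|X|\le t\le a(a+1)$.

Let $T$ be an $a$-clique. The blocks and $m$ of the graph voters approve all of
$T$, and their share is $a(a+1)=w(T)$. So one of them has satisfaction at least
$a\rho>a$. Her toll gives her at most $a$, so $X\ne\emptyset$ and $t>0$.
By~\eqref{eq:waived} and $\theta\le|Z|$, we get $|X|\ge a$. Hence $|X|=a$ and
all tolls are waived. Applying~\eqref{eq:waived} to the graph voters shows that
$X$ meets the patterns of at most $s$ voters. So $X$ is a clique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Let $f$ be non-constant, and fix rationals $x<y$ with $f(x)<f(y)$. Let $(G,k)$
be an instance of Clique. By adding universal vertices and increasing $k$
accordingly, we may assume $k\ge\max\{2,1/\varepsilon\}$. Put $\eta=x/k$ and
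$k'=\lceil ky/x\rceil$. Then $f(k\eta)<f(k'\eta)$. So for some integer $a$ with
$k\le a<k'$,
\begin{equation}\label{eq:ratio}
 1<\frac{f((a+1)\eta)}{f(a\eta)}\le\frac{a+1}{a}<\frac{a}{a-1},
\end{equation}
where the middle inequality is the DNS property.

For each of the $O(k)$ integers $a$ in this range we do the following. Add $a-k$
universal vertices and then $4a$ isolated vertices to $G$. The new graph has an
$a$-clique if and only if $G$ has a $k$-clique. Apply Lemma~\ref{lem:two},
multiply the costs and the limit by $\eta$, and compute a budget satisfying EJR
for $f$. We accept if, for some $a$, the selected vertices form an $a$-clique.
This can only happen if $G$ has a $k$-clique. If $G$ has one, it happens for
every $a$ satisfying~\eqref{eq:ratio}.
\end{proof}

Lemma~\ref{lem:two} also limits what can be gained from small costs. Under the
Exponential Time Hypothesis (ETH), $a$-Clique cannot be solved in time
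$F(a)|U|^{o(a)}$ for any computable function $F$~\cite{CHKX}. Taking
$\rho=(a+1)/a$ gives the following.

\begin{corollary}\label{cor:eth}
Assume ETH, and measure satisfaction in money. For no computable $F$ is there an
algorithm that computes an EJR budget in time $F(a)\,(n+|C|)^{o(a)}$ on all
instances with costs in $\{a,a+1\}$ and a rational limit whose numerator and
denominator are at most $n$.
\end{corollary}

\subsection{W-variants}

Aziz, Lee and Talmon also define axioms in which shares refer to the money
actually spent, rather than to the limit.

\begin{definition}[BPJR-W~\cite{ALT}]
A budget $W$ satisfies \emph{BPJR-W} if, for every $\ell\in[1,w(W)]$ and every
group $S$ with $|S|\ge\ell n/w(W)$ and $w(\bigcap_{i\in S}A_i)\ge\ell$,
\[
 w\Bigl(W\cap\bigcup_{i\in S}A_i\Bigr)\ge
 \max\Bigl\{w(T): T\subseteq\bigcap_{i\in S}A_i,\ w(T)\le\ell\Bigr\}.
\]
\end{definition}

The empty budget satisfies BPJR-W, so one also asks for exhaustiveness. Such
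budgets always exist, and computing one was conjectured to be
NP-hard~\cite{ALT}. The difficulty is that an algorithm can weaken the axiom by
leaving money unspent. A suppressed passage in the arXiv source file
of~\cite{ALT} prevents this with $L$ items of unit cost, which is exponentially
many in a reduction from Partition. We follow the same plan with $O(\log L)$
additional items.

\begin{proposition}\label{prop:W}
With costs written in binary, computing an exhaustive BPJR-W budget is NP-hard,
even for one voter.
\end{proposition}

\begin{proof}
We reduce from Subset Sum, with positive integers $x_1,\dots,x_m$ and target
$B$. Let $L=2B$. The voter approves items of costs $2x_1,\dots,2x_m$. For each
$d=2^j-1$ with $j\ge1$ and $d<L/2$, she also approves a \emph{large} item of
cost $L-d$. For each $i\ge0$ with $2^i\le L$, there are two items of cost $2^i$
that she does not approve.

Let $W$ be feasible, exhaustive and BPJR-W. Taking $\ell=w(T)$ shows that the
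voter's satisfaction $u(W)$ is at least $w(T)$ for every nonempty approved set
$T$ with $w(T)\le w(W)$.

Suppose that $\lambda=L-w(W)\ge1$. Choose $j$ with $2^{j-1}\le\lambda<2^j$, and
let $d=2^j-1\ge\lambda$. By exhaustiveness, $W$ contains all unapproved items of
cost at most $\lambda$, and their total cost is $2d$. So $2d\le w(W)<L$, and the
large item of cost $L-d$ exists. We have $L-d\le w(W)$ but $u(W)\le L-2d$, a
contradiction.

Hence $w(W)=L$, and so $u(W)=L$ if and only if some approved set costs exactly
$L$. Such a set contains no large item: with one its cost is odd, and with two
or more its cost exceeds $L$. Therefore $u(W)=L$ if and only if the Subset Sum
instance has a solution.
\end{proof}

\section{Conclusions}

Aziz, Lee and Talmon asked how much proportionality can be guaranteed both
always and efficiently. For cost-based satisfaction and guarantees of the ``up
to any item'' form, our results give a sharp answer. MES achieves the allowance
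$x-1$, and no polynomial-time rule achieves a smaller one for all large $x$
unless $\mathrm{P}=\mathrm{NP}$. Exact EJR stays hard when the costs are written
in unary, when they are nearly equal, and under every DNS function other than
counting.

Two questions remain. The first is whether EJR is tractable for each fixed
finite set of costs, such as $\{1,2\}$. If so, then under ETH the exponent of
the running time must grow with the costs, by Corollary~\ref{cor:eth}. The
second concerns allowances measured by the \emph{most expensive} missing item.
Our tolls rely on a cheap missing item, so Theorem~\ref{thm:allowance} does not
exclude an efficient rule whose shortfall is a small fraction of the most
expensive one.

\end{document}
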